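# Acyclic Horn Formulas and the Limits of Orientation Rules for Singleton Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial ancestral graph (PAG) leaves some edge marks undetermined, and *singleton background knowledge (BK)* fixes some of those at one vertex $X$. We ask which logical dependencies can hold among the marks at a single vertex. For circles on $\circ\!\!-\!\!\circ$ and $\circ\!\!\to$ edges, which are all the circles when there are no selection variables, the answer is exact: the possible sets of arrowheads on any chosen edges are the models of an *acyclic Horn formula*, and every such formula with no constantly false variable occurs. This yields a linear-time consistency test for singleton BK, and a rule that finds all identifiable marks at $X$ in linear time per circle. It also limits what orientation rules can do. A PAG with 13 vertices shows that the rules of Wang et al. (2025) are not locally complete, contrary to their Theorem 1. Moreover, for *every* sound and locally complete rule set, deciding whether any rule applies is $\mathsf P$-hard, even when the BK is one arrowhead. Hence no finite set of rules built from edge patterns and reachability tests is sound and locally complete, unless $\mathsf{NL}=\mathsf P$.

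## 1. Introduction

When some causes are unobserved, causal relations among the observed variables are commonly described by a maximal ancestral graph (MAG) (Richardson & Spirtes, 2002). Conditional independences determine only a Markov equivalence class (MEC) of MAGs. The class is summarized by a PAG, in which a circle stands for a mark that varies within the class (Zhang, 2008).

Each circle can be an arrowhead or a tail, but the circles cannot be chosen independently. The dependencies among the circles at one vertex $X$ are of particular interest. They determine what an intervention on $X$ might reveal, and what follows from an expert's statements about the effects of $X$. Wang et al. (2025) call such statements singleton BK. They use it to list MAGs one circle at a time, with rules intended to be *locally complete*, i.e., to find every identifiable mark at $X$.

Previous work gives procedures that detect these dependencies in a given graph (Wang et al., 2023; 2024a; 2025; Wang & Zhou, 2026). We ask the converse question: *which systems of dependencies can occur at all?* Without latent variables the answer is short. The possible sets of additional parents of $X$ are the cliques among its undirected neighbors (Maathuis et al., 2009), so every constraint involves two marks. With latent variables, we show that one vertex can simulate any acyclic Horn formula.

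This fixes the computational power that a locally complete rule must have. Wang & Zhou (2026) recently showed that marks far from $X$ are hard to identify, while giving polynomial-time rules for the marks at $X$. Our lower bound concerns this tractable side. Iterating simple rules can perform long computations, but here iteration does not help: an entire Boolean circuit must be evaluated before the first mark can be soundly oriented. Our contributions are as follows.

1. We prove that the families of arrowhead sets on chosen $\circ\!\!-\!\!\circ$ and $\circ\!\!\to$ edges at one vertex are exactly the model sets of acyclic Horn formulas with no constantly false variable (Thm. 1).

2. We compute the arrowheads at $X$ forced by singleton BK in $\mathcal O(d+m)$ time, and all identifiable marks at $X$ in $\mathcal O(\Delta(d+m))$ time. Here $d$, $m$ and $\Delta$ count vertices, edges and circles at $X$. Selection variables are allowed (Thm. 2, Cor. 1).

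3. We give a counterexample to the local completeness theorem of Wang et al. (2025), and prove that every sound and locally complete rule set has a $\mathsf P$-hard applicability test (Thms. 3 and 4). Without selection variables, deciding whether $X$ is an ancestor of $Y$ throughout a MEC is $\mathsf P$-complete as well (Cor. 2).

## 2. Preliminary

Vertices are written in uppercase and vertex sets in boldface. A *partial mixed graph (PMG)* has an arrowhead, a tail or a circle at each end of each edge, and $*$ denotes any mark. A graph without circles is *ancestral* if no vertex is an ancestor of one of its parents or spouses, and no endpoint of an undirected edge has an arrowhead. It is a MAG if, in addition, any two nonadjacent vertices can be m-separated.

Every PMG below is obtained from a PAG $\mathcal P$ by orienting circles. A MAG is *consistent* with it if the MAG belongs to the MEC of $\mathcal P$ and has all its non-circle marks. Given BK that holds in some consistent MAG, a mark is *identifiable* if all consistent MAGs satisfying the BK share it.

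An edge is *forward* from $U$ to $V$ if it has no arrowhead at $U$ and no tail at $V$. The forward edges are the *circle edge* $U\circ\!\!-\!\!\circ V$ and the *strict* edges $U\circ\!\!\to V$, $U\to V$ and $U\multimap V$. A path or walk is *possibly directed* if all its edges are forward. A path is *uncovered* if all its consecutive triples are unshielded, and *minimal* if it has no chord. The *blocks* of a vertex set are its connected components under the circle edges inside it.

Our upper bounds hold for every *PMG compatible with local transformation* (Wang et al., 2024a), defined in App. B. This class contains all PAGs. Throughout, $\mathbb M$ is such a PMG, $X$ is a vertex of it, and

$$\mathbf N=\{V: X\circ\!\!-\!\!\circ V\text{ or }X\circ\!\!\to V\text{ in }\mathbb M\}.$$

Any other circle at $X$ lies on an edge $Z\multimap X$. Such edges require selection variables and are treated in Sec. 3.3. A vertex is *outer* if it is neither $X$ nor adjacent to $X$.

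**Definition 1** (Valid set). A set $\mathbf C\subseteq\mathbf N$ is *valid* if some MAG consistent with $\mathbb M$ has arrowheads at $X$ on the edges to $\mathbf C$ and tails at $X$ on the edges to $\mathbf N\setminus\mathbf C$.

**Definition 2** (Acyclic Horn formula; cf. Hammer & Kogan, 1995). A *clause* on a finite set $\mathbf U$ is $\mathbf S\Rightarrow K$ or $\mathbf S\Rightarrow\bot$, with a nonempty *body* $\mathbf S\subseteq\mathbf U$ and, in the first case, a *head* $K\in\mathbf U$. A set $\mathbf C$ satisfies the first clause if $\mathbf S\not\subseteq\mathbf C$ or $K\in\mathbf C$, and the second if $\mathbf S\not\subseteq\mathbf C$. A *formula* is a set of clauses, and its *models* are the sets satisfying all of them. It is *acyclic* if $\mathbf U$ has a linear order in which each head precedes every member of its body.

## 3. The Proposed Characterization

Sec. 3.1 revisits the known test for valid sets. Sec. 3.2 characterizes the families they form. Sec. 3.3 turns the characterization into an algorithm, and Sec. 3.4 discusses MAG listing. Proofs are in App. C.

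### 3.1. Revisiting valid local structures

An arrowhead at $X$ on the edge to $C$ says that $X$ is not an ancestor of $C$. It therefore also keeps certain other vertices from being descendants of $X$.

**Definition 3** (Trap). Let $\mathbf C\subseteq\mathbf N$. A vertex $V$ is a *trap* for $\mathbf C$ if one of the following holds in $\mathbb M$.

- *Type 1.* There is $C\in\mathbf C$ with $V\to C$ or $V\multimap C$.
- *Type 2.* There are adjacent $C,C'\in\mathbf C$ and a path $C\leftarrow\!\!\circ F_1\circ\!\!-\!\!\circ\cdots\circ\!\!-\!\!\circ F_k\circ\!\!\to C'$, $k\ge2$, whose only chord joins $C$ and $C'$, and $V$ is one of the $F_i$.

The paths of type 2 correspond to the *unbridged paths* of Wang et al. (2024b; 2025). Let $\mathbf D(\mathbf C)$ be the set of vertices reached from $X$ by possibly directed paths avoiding $\mathbf C$, including $X$.

**Proposition 1.** *A set $\mathbf C\subseteq\mathbf N$ is valid if and only if it is a clique and $\mathbf D(\mathbf C)$ contains no trap for $\mathbf C$.*

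This is a reformulation of the criterion of Wang et al. (2023; 2024a), and we do not claim it as new. We include a proof because we need this form, and because its main lemma also drives our construction.

### 3.2. The families that occur at one vertex

A trap depends on at most two members of $\mathbf C$. Keeping it out of $\mathbf D(\mathbf C)$ forces further neighbors of $X$ into $\mathbf C$, which gives Horn clauses. Our main result says that acyclicity is the only restriction on how these clauses combine.

**Theorem 1.** *Let $\mathcal F$ be a family of subsets of a nonempty finite set $\mathbf U$, with union $\mathbf U$. The following are equivalent.*

*(a) $\mathcal F$ is the set of models of an acyclic Horn formula.*

*(b) There are a PMG compatible with local transformation and a vertex $X$ such that $\mathbf U\subseteq\mathbf N$ and $\mathcal F=\{\mathbf C\cap\mathbf U:\mathbf C\text{ is valid}\}$.*

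*(c) Statement (b) holds for the PAG of a MAG without undirected edges.*

*The PAG in (c) can be chosen with a number of vertices linear in $|\mathbf U|$ plus the length of the formula.*

For example, every simplicial complex occurs. In particular, for every $r\ge2$ there can be $r$ statements "$X$ does not cause $U_i$" that are jointly contradictory although any $r-1$ of them are consistent. On the other hand, no two marks on $\mathbf N$ can be forced to be equal, since their arrowheads would imply each other.

The following graphs realize the formulas.

**Definition 4** (Ladder). A *ladder* consists of $X$ and levels $0,1,\dots,L$. Each level $i\ge1$ is *unary* or *binary*. Every level has two outer vertices $F_i,F_i'$. A unary level has one *port* $A_i$, while level 0 and the binary levels have two ports $A_i,B_i$. Each level $i\ge1$ also has a set $\mathbf K_i$ of ports of lower levels. The graph $\mathcal G$ of the ladder has exactly the following edges.

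| Part | Edges |
|---|---|
| From $X$ | $X\to W$ for every port $W$ |
| Between levels | $V\to W$ for every port $W$ and every vertex $V$ of a lower level |
| Every level $i$ | $F_i\to A_i$, and $F_i'\to B_i$ if $B_i$ exists |
| Unary level $i$ | $F_i'\to F_i$, and $K\to F_i$ for $K\in\mathbf K_i$ |
| Binary level $i$ | $A_i\leftrightarrow B_i$, $F_i\to F_i'$, and $K\to F_i$, $K\to F_i'$ for $K\in\mathbf K_i$ |

The formula $\Psi$ of the ladder consists of $\{A_0,B_0\}\Rightarrow\bot$ and the clauses

$$\{\text{ports of level }i\}\Rightarrow K\qquad(i\ge1,\ K\in\mathbf K_i).$$

**Proposition 2.** *The graph $\mathcal G$ is a MAG. A set of ports is the set of neighbors with an arrowhead at $X$ in some MAG equivalent to $\mathcal G$ if and only if it is a model of $\Psi$.*

A binary level acts as an AND gate. In every equivalent MAG, $F_i$ leads to one of the two ports. If $X$ causes neither port, it cannot cause any member of $\mathbf K_i$. The edges between levels allow gates to be wired to any depth without creating further constraints.

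### 3.3. Incorporating singleton BK

Models of a Horn formula are closed under intersection. Hence a set $\mathbf S\subseteq\mathbf N$ that has a valid superset has a least one, which we denote by $\mathrm{cl}(\mathbf S)$. By acyclicity, one sweep computes it.

**Algorithm 1** CLOSURE

**Require:** $\mathbb M$, $X$, and $\mathbf S\subseteq\mathbf N$.

1. Set $\mathbf C\leftarrow\mathbf S$. No vertex is flagged.
2. Order the blocks of the whole vertex set so that every strict edge points to an earlier block. For each block $\mathbf Q$ in this order:
   - (i) For each block $\mathbf B$ of the outer vertices of $\mathbf Q$, flag all of $\mathbf B$ if it has a strict edge to a flagged vertex, contains a type 1 trap for $\mathbf C$, or contains all the $F_i$ of a type 2 path for $\mathbf C$.
   - (ii) Add to $\mathbf C$ each $K\in\mathbf Q\cap\mathbf N$ that is a type 1 trap for $\mathbf C$ or has a forward edge to a flagged vertex.
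3. Return $\mathbf C$ if it passes the test of Prop. 1. Otherwise return FAIL.

**Theorem 2.** *For every PMG compatible with local transformation, Alg. 1 returns $\mathrm{cl}(\mathbf S)$ if $\mathbf S$ has a valid superset, and FAIL otherwise. It can be implemented in $\mathcal O(d+m)$ time.*

Suppose the BK puts arrowheads at $X$ on $\mathbf S\subseteq\mathbf N$ and tails on $\mathbf T\subseteq\mathbf N$. These marks are consistent exactly when $\mathrm{cl}(\mathbf S)$ exists and avoids $\mathbf T$. The following rule is the usual failed-literal test for Horn formulas, with closures computed in $\mathbb M$.

$\mathcal R_{\mathrm{cl}}$: For $V\in\mathbf N$, orient the mark at $X$ on the edge to $V$ as an arrowhead if $V\in\mathrm{cl}(\mathbf S)$. Orient it as a tail if $\mathrm{cl}(\mathbf S\cup\{V\})$ does not exist or meets $\mathbf T$.

Edges $Z\multimap X$ need two additions. If the BK has a tail on one of them, every mark at $X$ must be a tail. If the BK has any arrowhead, all of them must become $Z\to X$.

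**Corollary 1.** *With these additions, $\mathcal R_{\mathrm{cl}}$ is sound and locally complete for consistent singleton BK on PMGs compatible with local transformation. It finds all identifiable marks at $X$ in $\mathcal O(\Delta(d+m))$ time.*

For comparison, Wang et al. (2025) bound the cost of their rules, which also orient marks elsewhere, by $\mathcal O(m^3d^4)$.

### 3.4. Discussions on MAG listing

The inner loop of MAGLIST-POLY (Wang et al., 2025) branches on any remaining circle at $X$. It relies on local completeness to ensure that both branches contain a MAG. By Thm. 3 below, this can fail with the published rules. With $\mathcal R_{\mathrm{cl}}$ it holds, and each finished local structure can be passed to the polynomial-time local transformation of Wang et al. (2024a). Thus the conclusion that MAGs can be listed with polynomial delay stands.

Wang et al. (2025, Sec. 3.4) also ask whether polynomial delay needs local completeness. It does not. Order $\mathbf N$ by a linear extension of the relation $\prec$ in Lemma 1, which witnesses acyclicity. The intersection of a valid set with an initial segment is then valid. So a partial assignment in this order is extendable exactly when its current set of arrowheads is valid, and Prop. 1 checks this directly.

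## 4. Limits of Orientation Rules

Let $\mathcal P_{13}$ be the PAG of the ladder with two binary levels and

$$\mathbf K_1=\{B_0\},\qquad \mathbf K_2=\{A_0,A_1,B_1\}.$$

It has 13 vertices, and Lemma 5 lists its marks. Take the BK $X\leftrightarrow B_2$. If also $X\leftrightarrow A_2$, level 2 forces arrowheads at $X$ from $A_0,A_1,B_1$. Level 1 then forces one from $B_0$, which creates the new unshielded collider $A_0\leftrightarrow X\leftrightarrow B_0$.

**Theorem 3.** *Given $\mathcal P_{13}$ and the consistent singleton BK $X\leftrightarrow B_2$, the circle on $X\circ\!\!\to A_2$ is identifiable as a tail. None of the rules $\mathcal R_1$–$\mathcal R_{18}$ of Wang et al. (2025) orients any mark. Hence their Theorem 1, the local completeness of $\mathcal R_1$–$\mathcal R_{16}$, does not hold as stated.*

The gap lies in their *prior to* relation, which follows one hypothetical arrowhead at a time. The step to $B_0$ needs two of them, from $A_1$ and $B_1$.

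One might hope to repair this by adding a few more rules. To rule this out, let a *rule set* be any map that assigns to a PMG $H$, together with its PAG, some orientations of circles of $H$. It *applies* to $H$ if it orients at least one circle, anywhere in the graph. It is *sound* if its orientations hold in all MAGs consistent with $H$. It is *locally complete* if iterating it on a PAG with consistent singleton BK finds every identifiable mark at $X$. Hardness below is under logspace reductions, and inputs are promised to be of the stated form.

**Theorem 4.** *Consider a PAG together with BK that orients one circle at $X$ as an arrowhead.*

*(a) Deciding whether another given circle at $X$ is identifiable as a tail is $\mathsf P$-complete.*

*(b) For every sound and locally complete rule set, deciding whether it applies to the resulting PMG is $\mathsf P$-hard.*

*Both statements hold with or without selection variables.*

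Part (a) alone would leave room for simple rules iterated many times. Part (b) excludes this. A premise built from adjacencies, marks, Boolean connectives, quantifiers over vertices and transitive closure can be tested in $\mathsf{NL}$ (Immerman, 1988). Unless $\mathsf{NL}=\mathsf P$, no finite set of sound rules with such premises is locally complete.

The construction also bears on a question without BK. Zhang (2006) conjectured a criterion for $X$ to be an ancestor of $Y$ throughout a MEC without selection variables. In the form given by Mooij & Claassen (2020, Sec. 3.5), the PAG must contain a directed path from $X$ to $Y$, or two uncovered possibly directed paths from $X$ to $Y$ whose second vertices are distinct and nonadjacent. They note that the criterion is sound and that a published proof of its completeness is flawed.

**Corollary 2.** *Without selection variables, deciding whether $X$ is an ancestor of $Y$ in every MAG represented by a PAG takes $\mathcal O(d+m)$ time and is $\mathsf P$-complete. The criterion above is incomplete: it misses the invariant ancestor relation from $X$ to $F_2$ in $\mathcal P_{13}$.*

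## 5. Related Works

Meek (1995) gave complete rules for BK without latent variables, and Zhang (2008) gave complete rules for PAGs without BK. Wang et al. (2023; 2024a) handled BK that fixes all marks at a vertex. Further rules are due to Wang et al. (2024b) and Venkateswaran & Perković (2024). Wang et al. (2024b) also grow a vertex set by repeatedly applying their unbridged-path rule when searching for adjustment sets, which is a precursor of Alg. 1.

The closest work is Wang & Zhou (2026). They prove that identifying a tail far from $X$ is coNP-complete under singleton BK. They also give new polynomial-time rules for all identifiable arrowheads and all identifiable marks on edges at $X$. Thm. 3 concerns only the 2025 rules, whereas Thm. 4 applies to any rule set with such a guarantee. Their reduction forbids triples of arrowheads using a single layer of gadgets like our binary level, and a similar configuration appears in Fig. 4(a) of Wang et al. (2025). The gadget is theirs. What we add is its composition to arbitrary depth with exact control of all marks at $X$, and the resulting characterization and bounds.

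## 6. Conclusion

On $\circ\!\!-\!\!\circ$ and $\circ\!\!\to$ edges, the marks at one vertex of a PAG obey acyclic Horn constraints, and all such constraints occur. The same structure makes a single query solvable in linear time and makes every sound, locally complete rule set $\mathsf P$-hard to apply. Thm. 1 allows auxiliary neighbors outside $\mathbf U$. We have not determined which families occur when $\mathbf U$ must be all of $\mathbf N$.

## References

Goldschlager, L. M. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 1977.

Hammer, P. L. and Kogan, A. Quasi-acyclic propositional Horn knowledge bases: optimal compression. *IEEE Transactions on Knowledge and Data Engineering*, 1995.

Immerman, N. Nondeterministic space is closed under complementation. *SIAM Journal on Computing*, 1988.

Maathuis, M. H., Kalisch, M., and Bühlmann, P. Estimating high-dimensional intervention effects from observational data. *Annals of Statistics*, 2009.

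Meek, C. Causal inference and causal explanation with background knowledge. *UAI*, 1995.

Mooij, J. M. and Claassen, T. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *UAI*, 2020.

Richardson, T. and Spirtes, P. Ancestral graph Markov models. *Annals of Statistics*, 2002.

Spirtes, P. and Richardson, T. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *Workshop on Artificial Intelligence and Statistics*, 1996.

Tarjan, R. E. and Yannakakis, M. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 1984.

Venkateswaran, A. and Perković, E. Towards complete causal explanation with expert knowledge. arXiv:2407.07338, 2024.

Wang, T.-Z., Qin, T., and Zhou, Z.-H. Sound and complete causal identification with latent variables given local background knowledge. *Artificial Intelligence*, 2023.

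Wang, T.-Z., Du, W.-B., and Zhou, Z.-H. An efficient maximal ancestral graph listing algorithm. *ICML*, 2024a.

Wang, T.-Z., Tao, L., and Zhou, Z.-H. New rules for causal identification with background knowledge. arXiv:2407.15259, 2024b.

Wang, T.-Z., Du, W.-B., and Zhou, Z.-H. Polynomial-delay MAG listing with novel locally complete orientation rules. *ICML*, 2025.

Wang, T.-Z. and Zhou, Z.-H. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.

Zhang, J. *Causal Inference and Reasoning in Causally Insufficient Systems*. PhD thesis, Carnegie Mellon University, 2006.

Zhang, J. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 2008.

Zhang, J. and Spirtes, P. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005.

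## A. Existing Orientation Rules

We use the numbering of Wang et al. (2025), who state the rules in full. All of them are sound. The proof of Thm. 3 needs only the following parts of their premises. Let $\mathbf S_A$ consist of $A$ and the vertices with an edge into $A$. An unbridged path relative to a set is the circle path in Def. 3, type 2, with $C\leftrightarrow C'$ and both $C,C'$ in that set.

- $\mathcal R_1$ needs $A*\!\!\to B\circ\!\!-\!\!*R$ with $A,R$ nonadjacent.
- $\mathcal R_2$ needs $A\to B*\!\!\to R$ or $A*\!\!\to B\to R$.
- $\mathcal R_3$ and $\mathcal R_4$ use arrowheads only at colliders and on directed edges.
- $\mathcal R_5$–$\mathcal R_{10}$, $\mathcal R_{15}$ and $\mathcal R_{17}$ use arrowheads, if at all, only on edges $\to$ and $\circ\!\!\to$.
- $\mathcal R_{11}$ at $A$ needs an uncovered possibly directed path from $A$ to an ancestor of $\mathbf S_A$.
- $\mathcal R_{12}$ at $A$ needs an unbridged path relative to $\mathbf S_A$.
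- $\mathcal R_{13}$ uses one arrowhead, at a vertex that also has a tail.
- $\mathcal R_{16}$ needs an edge $\multimap$.
- $\mathcal R_{14}$ at $A$ needs two vertices $T_1,T_2$ prior to the same neighbor of $A$ that *conflict at $A$*. This means that they are nonadjacent, or that some unbridged path relative to $\{T_1,T_2\}$ consists of neighbors of $A$.
- $\mathcal R_{18}$ needs $V\circ\!\!\to B\leftrightarrow A$ and two minimal possibly directed paths from $A$ to $V$ whose second vertices conflict at $A$.

*Prior to* is the transitive closure of a relation on neighbors of $A$. A step from $U$ to $W$ requires either a directed edge into $W$, or an unbridged path relative to $(\mathbf S_A\setminus\{A\})\cup\{W\}$ whose vertices are reached by uncovered possibly directed paths starting with $A,U$.

## B. Some Definitions and Existing Results

**Definition 5** (Wang et al., 2024a). A PMG $\mathbb M$ is *compatible with local transformation* if it has four properties.

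- **Chordal.** Its circle edges form a chordal graph.
- **Balance.** If $A*\!\!\to B\circ\!\!-\!\!*C$, then $A*\!\!\to C$, and this edge is not bi-directed when $A\to B$. If $A\multimap B\circ\!\!-\!\!*C$, then $A$ and $C$ are adjacent. Their edge is $A\multimap C$ when $B\circ\!\!-\!\!\circ C$, and is $A\to C$ or $A\circ\!\!\to C$ when $B\circ\!\!\to C$.
- **Complete.** Each circle is an arrowhead in some consistent MAG and a tail in another.
- **Constructive.** Directing all strict edges, and orienting the circle edges as any DAG without unshielded colliders, gives a consistent MAG. We call such a MAG *canonical*.

PAGs have these properties (Zhang, 2008).

A path $\langle A,Q_1,\dots,Q_k,V,C\rangle$, $k\ge1$, is *discriminating* for $V$ if $A,C$ are nonadjacent and each $Q_j$ is a collider on the path and a parent of $C$. A path is *inducing* if each interior vertex is a collider and an ancestor of an endpoint. We use the following results.

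**(E1)** (Richardson & Spirtes, 2002.) An ancestral graph is maximal if and only if no inducing path joins nonadjacent vertices.

**(E2)** (Spirtes & Richardson, 1996.) Equivalent MAGs have the same adjacencies and unshielded colliders. If a path is discriminating for $V$ in both, then $V$ is a collider on it in both or in neither.

**(E3)** (Zhang & Spirtes, 2005, Lemmas 1 and 2.) In a MAG without undirected edges, changing $V\to C$ to $V\leftrightarrow C$ gives an equivalent MAG if:

- (t1) there is no other directed path from $V$ to $C$;
- (t2) each parent of $V$ is a parent of $C$, and each spouse of $V$ has an edge into $C$;
- (t3) no discriminating path for $V$ ends with $V,C$.

Reversing $V\to C$ gives an equivalent MAG if $\mathrm{Pa}(C)=\mathrm{Pa}(V)\cup\{V\}$ and the two vertices have the same spouses.

**(E4)** (Tarjan & Yannakakis, 1984.) Call a vertex order *perfect* if the earlier neighbors of each vertex form a clique. A graph is chordal if and only if maximum cardinality search produces a perfect order. The search may start with any clique, in any order. Both the search and the test take linear time.

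## C. Proofs

We repeatedly use the following *propagation* step. Let $\langle A,B,C\rangle$ be an unshielded triple that is not a collider in $\mathbb M$. It is then a non-collider in every consistent MAG. If such a MAG has $A*\!\!\to B$, it has $B\to C$, because a vertex with an arrowhead has no undirected edge.

### C.1. Proof of Proposition 1

Write $U\prec V$ if some possibly directed walk from $U$ to $V$ in $\mathbb M$ contains a strict edge. The first lemma collects standard properties.

**Lemma 1.** *(a) The relation $\prec$ is a strict partial order. (b) If $U,V$ are adjacent and there is a possibly directed path from $U$ to $V$, then their edge is forward from $U$ to $V$. In particular, adjacent vertices in one block are joined by a circle edge.*

*Proof.* Suppose the edge from $U$ to $V$ is strict and $V\circ\!\!-\!\!\circ W$. We claim there is a strict edge from $U$ to $W$. For $U\multimap V$ and $U\to V$ this is Balance. For $U\circ\!\!\to V$, Balance gives $U*\!\!\to W$, and $U\leftrightarrow W$ would give $W*\!\!\to V$, a contradiction.

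Hence a possibly directed walk that starts with a strict edge can be shortened to a walk of strict edges. Such a walk is directed in every canonical MAG, so it is not closed. This proves (a).

For (b), take the canonical MAG given by a perfect order of the circle graph that starts at $U$. Shortest circle paths from $U$ are directed in it. By the shortening above, $U$ is an ancestor of $V$. The edge is therefore $U\to V$ in this MAG, and is forward in $\mathbb M$. ∎

The next lemma makes many edges bi-directed at once. Given a MAG $\mathcal G$ and a vertex set $\mathbf D$, an *exit edge* is an edge $V\to C$ with $V\in\mathbf D$ and $C\notin\mathbf D$. We call $C$ an *exit vertex*.

**Lemma 2** (Cutting). *Suppose no vertex of $\mathbf D$ has an undirected edge, the exit vertices form a clique, and every exit edge $V\to C$ satisfies:*

*(L1) each vertex with an edge into $V$ is adjacent to $C$;*

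*(L2) no discriminating path for $V$ ends with $V,C$.*

*Then making all exit edges bi-directed gives a MAG equivalent to $\mathcal G$.*

*Proof.* First suppose $\mathcal G$ has no undirected edges, and fix a topological order. Change the exit edges $V\to C$ by increasing $C$ and, for fixed $C$, by decreasing $V$. This is the order used by Zhang & Spirtes (2005). We check (E3) in the current graph $\mathcal G^*$ when $V\to C$ is reached.

(t1) Another directed path from $V$ to $C$ would contain an exit edge that comes earlier in the processing order. That edge is already bi-directed.

(t2) A parent $A$ of $V$ is adjacent to $C$ by (L1), so $A\to C$ in $\mathcal G$. This edge is unchanged because $A$ precedes $V$. Now let $A$ be a spouse of $V$ in $\mathcal G^*$. If their edge is into $V$ in $\mathcal G$, then $A$ is adjacent to $C$ by (L1), and ancestrality excludes $C\to A$. Otherwise $V\to A$ is an exit edge already changed. Then $A$ precedes $C$ and is adjacent to it. In both cases the edge between $A$ and $C$ is into $C$.

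(t3) Suppose $\mathcal G^*$ has a discriminating path from $A$ that ends with $V,C$. Let $W$ be its first vertex after $A$ that lies in $\mathbf D$. Then $W\to C$ is an exit edge. The vertex $A$ is not an exit vertex, since it is nonadjacent to $C$. So if $W$ directly follows $A$, their edge was already into $W$ in $\mathcal G$, contrary to (L1). Otherwise, the subpath from $A$ to $W$ followed by $C$ is discriminating in $\mathcal G$, since no mark outside $\mathbf D$ has changed. This contradicts (L2).

In general, replace each undirected edge $U-U'$ by $U\to S\leftarrow U'$ with a new vertex $S$. The result is ancestral. Since $U,U'$ have no arrowheads and no proper ancestors, and $S$ has no children, no inducing path joins nonadjacent vertices. The result is thus a MAG, with the same exit edges and the same hypotheses, and the first case applies to it.

Both before and after cutting, m-separation given $\mathbf Z$ in the original graph is m-separation given $\mathbf Z$ and all new vertices in the modified graph. So the cut graph, which is ancestral, has the same adjacencies and m-separations as $\mathcal G$. ∎

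**Lemma 3.** *Let $\mathbf C\subseteq\mathbf N$ be a clique. Let $\mathbf B$ be disjoint from $\mathbf C$, connected by circle edges, and free of type 1 traps for $\mathbf C$. The skeleton on $\mathbf B\cup\mathbf C$ is non-chordal if and only if $\mathbf B$ contains all the $F_i$ of a type 2 path for $\mathbf C$.*

*Proof.* A type 2 path together with its chord is a chordless cycle of length at least four.

Conversely, take such a cycle. The skeleton on $\mathbf B$ is chordal by Lemma 1(b), and $\mathbf C$ is a clique. So the cycle consists of a circle path $F_1,\dots,F_k$ in $\mathbf B$, $k\ge2$, and vertices $C,C'\in\mathbf C$ adjacent to $F_1,F_k$ respectively, where possibly $C=C'$.

Since $C$ is nonadjacent to $F_2$, Balance excludes $C*\!\!\to F_1$ and $C\multimap F_1$. Completeness excludes an undirected edge at $F_1$, and $F_1$ is not a type 1 trap. Thus $F_1\circ\!\!-\!\!\circ C$ or $F_1\circ\!\!\to C$. The same holds for $F_k$ and $C'$.

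Take a consistent MAG with $C*\!\!\to F_1$. Propagation gives $F_1\to\cdots\to F_k\to C'$, so $C\ne C'$ by ancestrality. If $F_k\circ\!\!-\!\!\circ C'$ in $\mathbb M$, propagation also gives $C'\to C$, again violating ancestrality. Hence $F_k\circ\!\!\to C'$, and by symmetry $F_1\circ\!\!\to C$. ∎

*Proof of Proposition 1.* Assume $\mathbf N\ne\emptyset$, as otherwise there is nothing to prove, and put $\mathbf D=\mathbf D(\mathbf C)$. Note that $X$ is never a trap: it has circles toward $\mathbf N$ and is adjacent to all of $\mathbf N$.

**Necessity.** The conditions hold for $\mathbf C=\emptyset$. Let $\mathcal M$ realize $\mathbf C\neq\emptyset$. Then $\mathbf C$ is a clique, since no new unshielded collider is allowed. A shortest possibly directed path from $X$ avoiding $\mathbf C$ is minimal by Lemma 1(b). Its first edge has a tail at $X$ in $\mathcal M$, and is directed because $X$ has an arrowhead. By propagation, all of $\mathbf D$ consists of descendants of $X$.

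A trap $V\in\mathbf D$ therefore has an arrowhead in $\mathcal M$. If it has type 1, it is a parent of a member of $\mathbf C$. If it has type 2, it is a non-collider on its path, so one of its two path edges is directed out of it, and propagation leads to $C$ or $C'$. In both cases $X$ is an ancestor of a member of $\mathbf C$, a contradiction.

**Sufficiency.** For each block $\mathbf B$ of $\mathbf D$, Lemma 3 gives a perfect order of $\mathbf B\cup\mathbf C$ that starts with $\mathbf C$, followed by $X$ if $X\in\mathbf B$. Orient the circle edges inside $\mathbf B$ by this order. A circle edge with exactly one end in $\mathbf D$ has its other end in $\mathbf C$, and we orient it into $\mathbf D$. Orient the circle edges outside $\mathbf D$ by any perfect order of the chordal graph they form. This orientation is acyclic and has no unshielded collider, so it defines a canonical MAG $\mathcal G$.

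An exit edge $V\to C$ of $\mathbf D$ is forward in $\mathbb M$, so $C\in\mathbf C$. It is not a circle edge, and $V$ is not a trap. Hence

$$\text{every exit edge is }V\circ\!\!\to C\text{ in }\mathbb M.\tag{1}$$

Each vertex of $\mathbf D$ has an arrowhead or a circle in $\mathbb M$. By completeness it has no undirected edge in $\mathbb M$, and so none in $\mathcal G$.

For (L1), let $A$ have an edge into $V$ in $\mathcal G$. If this is a circle edge of $\mathbb M$, then $A$ and $C$ are earlier neighbors of $V$ and so are adjacent. Otherwise Balance gives the adjacency.

For (L2), take a shortest violating path $\langle A,Q_1,\dots,Q_k,V,C\rangle$ over all exit edges, and put $Q_{k+1}=V$. Then $A\notin\mathbf C$. No $Q_j$ with $j\le k$ lies in $\mathbf D$, by (L1) and minimality. Each edge between $Q_j$ and $Q_{j+1}$ is bi-directed or an exit edge, so its arrowheads are present in $\mathbb M$.

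The arrowhead at $Q_1$ on the edge from $A$ is also present in $\mathbb M$. Otherwise $A\to Q_1$ in $\mathcal G$, and Balance gives $Q_2*\!\!\to A$. If $Q_2\leftrightarrow A$ in $\mathcal G$, deleting $Q_1$ contradicts minimality or (L1). If $Q_2\to A$, then $Q_2\to Q_1$, so $Q_2=V$. As $A\notin\mathbf C$, we get $A\in\mathbf D$. Then $A\to Q_1$ is an exit edge with a circle at $Q_1$ in $\mathbb M$, contrary to (1).

Thus $Q_1,\dots,Q_k$ are colliders on this path in every consistent MAG. By (1) and completeness, one such MAG $\mathcal M$ has $V\leftrightarrow C$. Applying (E2) to $\langle A,Q_1,\dots,Q_j,C\rangle$ for $j=1,\dots,k$ in turn gives $Q_j\to C$ in $\mathcal M$. The full path is then discriminating in both graphs, so $V$ is a non-collider on it in $\mathcal M$. This gives $V\to Q_k\to C\leftrightarrow V$, a contradiction.

Lemma 2 now applies. By (1) it changes only marks that are circles in $\mathbb M$. In the resulting consistent MAG, the arrowheads at $X$ on edges to $\mathbf N$ are exactly those to $\mathbf C$. ∎

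We record two properties of this MAG. It has $Z\to X$ for every $Z\multimap X$, and it has no undirected edges beyond those of $\mathbb M$.

### C.2. Proof of Proposition 2

**The graph is a MAG.** It is acyclic, and all proper descendants of a port lie on higher levels. So it is ancestral. Its bi-directed edges form a matching, so an inducing path between nonadjacent vertices has one interior vertex, or the two interior vertices $A_i,B_i$. A single collider cannot be an ancestor of either path neighbor. In the second case the endpoints are parents of $A_i$ or $B_i$, and so descend from neither. Thus (E1) applies.

**Every arrowhead set is a model.** The triple $\langle A_0,X,B_0\rangle$ is an unshielded non-collider, which gives the first clause. Suppose an equivalent MAG has arrowheads at $X$ from all ports of level $i\geq1$, and a tail toward $K\in\mathbf K_i$. Then $X\to K\to F_i$ by propagation.

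At a unary level, the unshielded collider $\langle K,F_i,F_i'\rangle$ and the unshielded non-collider $\langle F_i',F_i,A_i\rangle$ give $F_i\to A_i$. At a binary level, the two unshielded non-colliders on $\langle A_i,F_i,F_i',B_i\rangle$ give $F_i\to A_i$ or $F_i\to F_i'\to B_i$. So $X$ is an ancestor of a port of level $i$, a contradiction.

**Every model occurs.** Let $\mathbf C$ be a model. Call a level $i\ge1$ *open* if $\mathbf K_i\not\subseteq\mathbf C$. Such a level has a port outside $\mathbf C$. Level 0 may be declared open or not, and is open by default.

By (E3), the edge between $F_i$ and $F_i'$ at each binary level may be given either direction. At an open binary level, choose $F_i\to F_i'$ if $A_i\in\mathbf C$, and $F_i'\to F_i$ if $B_i\in\mathbf C$. In all other cases the choice is free.

Let $\mathbf D$ consist of $X$, the ports outside $\mathbf C$, and the outer vertices of open levels. Its exit vertices are exactly $\mathbf C$. They form a clique, because $A_0,B_0$ are the only nonadjacent ports.

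We check (L1) and (L2) for exit edges into $A_i\in\mathbf C$. The case of $B_i$ is symmetric. Any violation begins with an edge from a non-neighbor of $A_i$ into a parent of $A_i$. These parents are $X$, the vertices of lower levels, and $F_i$. No edge is into $X$. An edge into a lower level comes from $X$ or a lower level, and an edge into $F_i$ comes from $\mathbf K_i$ or $F_i'$. So the violation must begin with $F_i'\to F_i$.

Since $A_i\in\mathbf C$, this edge is present only if $i\ge1$ and level $i$ is not open. Then $F_i\notin\mathbf D$, so the violation is a discriminating path that continues with $F_i\leftarrow K$ for some $K\in\mathbf K_i$. As $K$ is a non-collider, it must be the discriminated vertex. But $K\in\mathbf C$, so $K\notin\mathbf D$, a contradiction.

Lemma 2 gives an equivalent MAG without undirected edges whose arrowhead set at $X$ is $\mathbf C$. We denote it by $\mathcal G_{\mathbf C}$. ∎

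### C.3. Proof of Theorem 1

Call $K$ a *forward neighbor* if there is a forward edge from $X$ to $K$. Let $\mathbf R(K)$ consist of $K$ and the vertices reached from $K$ by possibly directed paths whose other vertices are all outer.

**Lemma 4.** *The valid sets are the models of an acyclic Horn formula on $\mathbf N$ with bodies of size at most two.*

*Proof.* On a possibly directed path from $X$, the last vertex adjacent to $X$ is a forward neighbor, by Lemma 1(b). Hence

$$\mathbf D(\mathbf C)=\{X\}\cup\bigcup\{\mathbf R(K):K\text{ is a forward neighbor},\ K\notin\mathbf C\}.\tag{2}$$

Take the clause $\{C,C'\}\Rightarrow\bot$ for each nonadjacent pair in $\mathbf N$. Whenever $\mathbf R(K)$ contains a trap witnessed by $\mathbf S=\{C\}$ or $\mathbf S=\{C,C'\}$ as in Def. 3, take $\mathbf S\Rightarrow K$ if $K\in\mathbf N$, and $\mathbf S\Rightarrow\bot$ otherwise. By (2) and Prop. 1, the models are the valid sets.

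A trap has a possibly directed path to each member of $\mathbf S$ that ends in a strict edge. So $K\prec C$ for all $C\in\mathbf S$, and the formula is acyclic by Lemma 1(a). ∎

*Proof of Theorem 1.* Clearly (c) implies (b).

**(b) implies (a).** Start from Lemma 4 and eliminate each $W\in\mathbf N\setminus\mathbf U$ by resolution. For each pair of clauses $\mathbf S\Rightarrow W$ and $\mathbf S'\Rightarrow h$ with $W\in\mathbf S'$, add $\mathbf S\cup(\mathbf S'\setminus\{W\})\Rightarrow h$. Then delete all clauses containing $W$.

Every old model restricts to a new one. A new model extends to an old one by adding $W$ exactly when it contains the body of some clause $\mathbf S\Rightarrow W$. Bodies stay nonempty. The order is preserved, since a head $h$ precedes $W$ and $W$ precedes $\mathbf S$.

**(a) implies (c).** Build a ladder with one unary level for each variable, whose port is that variable. Place these levels upward in the order witnessing acyclicity. Say that level $i$ *feeds* the members of $\mathbf K_i$.

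Consider a clause with body $\{V_1,\dots,V_r\}$. Its *target* is its head, or both $A_0$ and $B_0$ if it ends in $\bot$. If $r=1$, the level of $V_1$ feeds the target. Otherwise insert binary levels $g_2>\cdots>g_r$ above the target and below the next variable level, wired as follows.

- The level of $V_1$ feeds $A_{g_2}$.
- The level of $V_j$ feeds $B_{g_j}$, for $2\le j\le r$.
- Level $g_j$ feeds $A_{g_{j+1}}$ for $j<r$, and level $g_r$ feeds the target.

Every model of $\Psi$ restricts to a model of the given formula. Conversely, extend a model $\mathbf C$ of that formula by including $B_{g_j}$ when $V_j\in\mathbf C$, and $A_{g_j}$ when $V_1,\dots,V_{j-1}\in\mathbf C$. This is a model of $\Psi$.

By Prop. 2, it remains to check that $\mathbf U\subseteq\mathbf N$. The arrowhead at a variable $A_i$ on the edge from $X$ is invariant, by the unshielded collider $X\to A_i\leftarrow F_i$. The mark at $X$ is a circle, because the empty set is a model and some model contains $A_i$. The size bound follows from the construction. ∎

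### C.4. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The order in Step 2 exists by Lemma 1(a). If $\mathbf S$ has no valid superset, Step 3 returns FAIL. So let $\mathbf C^*\supseteq\mathbf S$ be any valid set.

We claim that throughout the run, $\mathbf C\subseteq\mathbf C^*$ and no flagged vertex lies in $\mathbf D(\mathbf C^*)$. If $\mathbf D(\mathbf C^*)$ meets a block of outer vertices, it contains that block and all its outer forward successors. By Prop. 1 and induction, Step 2(i) does not flag such a block. Similarly, a vertex $K\in\mathbf N\setminus\mathbf C^*$ lies in $\mathbf D(\mathbf C^*)$ together with its outer forward successors, so Step 2(ii) does not add it. This proves the claim.

It remains to show that the final $\mathbf C$ is valid. It is a clique. If it is not valid, then by (2) there is a trap $V\in\mathbf R(K)$ for $\mathbf C$, with $K\notin\mathbf C$ a forward neighbor. Validity of $\mathbf C^*$ forces $K\in\mathbf C^*\subseteq\mathbf N$. The one or two witnesses of the trap lie in blocks processed before the block of $V$, so they were already in $\mathbf C$ when that block was processed. There are three cases.

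- The trap has type 1 and $V=K$. Then Step 2(ii) added $K$.
- The trap has type 1 and $V$ is outer, or it has type 2 and all the $F_i$ are outer. Then $V$ was flagged. Flags spread backward along the outer vertices of the path from $K$ to $V$, so Step 2(ii) added $K$.
- The trap has type 2 and some $F_i$ is adjacent to $X$. Then $F_i$ is a forward neighbor by Lemma 1(b). It is nonadjacent to one witness, so it is not in the clique $\mathbf C^*$. Thus it is a trap in $\mathbf D(\mathbf C^*)$.

Each case is a contradiction, so $\mathbf C=\mathrm{cl}(\mathbf S)$.

For the running time, only the type 2 test needs comment. If a block $\mathbf B$ has no type 1 trap, let $\mathbf C_{\mathbf B}$ be the members of $\mathbf C$ that receive an edge $\circ\!\!\to$ from $\mathbf B$. By Lemma 3, it suffices to test chordality on $\mathbf B\cup\mathbf C_{\mathbf B}$. We may treat $\mathbf C_{\mathbf B}$ as a clique without checking, since otherwise Step 3 fails in any case.

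Start maximum cardinality search with $\mathbf C_{\mathbf B}$ already numbered. The test for a perfect order checks, for each vertex, that its latest earlier neighbor is adjacent to its other earlier neighbors. This can be skipped when that neighbor is in $\mathbf C_{\mathbf B}$. So only edges incident to $\mathbf B$ are read, and the total over all blocks is $\mathcal O(d+m)$.

Step 3 checks that $\mathbf C$ is a clique, computes $\mathbf D(\mathbf C)$, and scans for type 1 traps. The $F_i$ of a type 2 path avoid the clique $\mathbf C$. So if one of them lies in $\mathbf D(\mathbf C)$, all lie in one block of $\mathbf D(\mathbf C)$, and the same test applies. ∎

*Proof of Corollary 1.* The valid sets agreeing with the BK on $\mathbf N$ are those that contain $\mathbf S$ and avoid $\mathbf T$. The least of them is $\mathrm{cl}(\mathbf S)$. One of them contains $V$ exactly when $\mathrm{cl}(\mathbf S\cup\{V\})$ exists and avoids $\mathbf T$. This takes at most $\Delta+1$ calls to Alg. 1.

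Suppose there are edges $Z\multimap X$. A tail at $X$ on one of them makes it undirected, so all marks at $X$ are tails. This local structure occurs, by completeness. In every other local structure all these edges are $Z\to X$, and by App. C.1 every valid set occurs in this way. So the two additions are sound, and nothing further is identifiable. ∎

### C.5. Proof of Theorem 3

Call a ladder *binary* if all its levels $i\ge1$ are binary and have $\mathbf K_i\ne\emptyset$.

**Lemma 5.** *The PAG of a binary ladder has the following edges. For $i\ge1$, it has $A_i\leftrightarrow B_i$, $F_i\circ\!\!-\!\!\circ F_i'$, and $K\to F_i$, $K\to F_i'$ for $K\in\mathbf K_i$. Every edge $V\to W$ of $\mathcal G$ into a port becomes $V\circ\!\!\to W$.*

*Proof.* The unshielded colliders $X\to A_i\leftarrow F_i$ and, for $i\geq1$, $F_i\to A_i\leftrightarrow B_i$ are invariant, as are their counterparts at $B_i$. Propagation from $X*\!\!\to K$ makes $K\to F_i$ and $K\to F_i'$ invariant.

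Let $V$ lie below level $i$. If $V\notin\mathbf K_i$, then $V\to A_i\leftarrow F_i$ is an unshielded collider. If $V\in\mathbf K_i$, then $V\to F_i*\!\!\to A_i$ forces an arrowhead at $A_i$ on the edge from $V$. The same holds for $B_i$.

The remaining marks are circles. Both directions between $F_i$ and $F_i'$ occur by (E3). For each port $W$, the set $\{W\}$ is a model for which all levels up to that of $W$ are open. So every parent of $W$ in $\mathcal G$ becomes a spouse of $W$ in $\mathcal G_{\{W\}}$. ∎

*Proof of Theorem 3.* The set $\{B_2\}$ is a model, and no model contains $\{A_2,B_2\}$. By Prop. 2, the BK is consistent and $X\to A_2$ is identifiable.

Let $H$ be $\mathcal P_{13}$ with $X\leftrightarrow B_2$. Lemma 5 gives the following facts about $H$.

1. $X$ has one arrowhead and no tail, and $B_2$ is adjacent to every other port.
2. No directed edge enters a port or $X$, no edge $\circ\!\!\to$ enters $X$, and there is no edge $\multimap$.
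3. The only unbridged paths are $F_i\circ\!\!-\!\!\circ F_i'$, relative to sets containing $\{A_i,B_i\}$, for $i=1,2$. Their vertices are nonadjacent to $X$.
4. An uncovered possibly directed path from $X$ is a single edge, or is $\langle X,K,F_i\rangle$ or $\langle X,K,F_i'\rangle$ with $K\in\mathbf K_i$. It cannot continue, since every forward successor of $F_i$ or $F_i'$ is adjacent to $K$.

No sound rule orients a circle of the PAG $\mathcal P_{13}$. So a rule that orients a circle of $H$ must use the new arrowhead in its premise. We go through App. A.

The rules $\mathcal R_5$–$\mathcal R_{10}$, $\mathcal R_{15}$ and $\mathcal R_{17}$ cannot use it, as it lies on a bi-directed edge. Facts 1 and 2 exclude $\mathcal R_1$–$\mathcal R_4$, $\mathcal R_{13}$ and $\mathcal R_{16}$.

At vertices $A\ne X$, the set $\mathbf S_A$ is unchanged, and there is no new directed edge or unbridged path. So $\mathcal R_{11}$, $\mathcal R_{12}$ and $\mathcal R_{14}$ can only apply at $X$. The set $\mathbf S_X=\{X,B_2\}$ has no other ancestors in $H$. Thus Fact 4 excludes $\mathcal R_{11}$, and Fact 3 excludes $\mathcal R_{12}$.

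By Facts 2–4, the only steps of the prior-to relation at $X$ go from members of $\mathbf K_2$ to $A_2$. The set $\mathbf K_2$ is a clique, so by Fact 3 no two of its members conflict at $X$. This excludes $\mathcal R_{14}$.

Finally, $\mathcal R_{18}$ would need $V\circ\!\!\to B_2\leftrightarrow X$ and two minimal possibly directed paths from $X$ to $V$ with conflicting second vertices. By Fact 4 these vertices lie in one $\mathbf K_i$. Both $\mathbf K_1$ and $\mathbf K_2$ are cliques, so Fact 3 again excludes a conflict. ∎

### C.6. Proofs of Theorem 4 and Corollary 2

The key step is to show that, in the absence of a contradiction, the BK implies nothing anywhere in the graph.

**Lemma 6.** *Consider a binary ladder with $L\geq1$ in which each $\mathbf K_i$ is contained in a model. Let $H$ be its PAG with the BK $X\leftrightarrow B_L$. Then every circle of $H$ takes both values among the MAGs consistent with $H$.*

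*Proof.* For $i\ge1$, the least model containing $\mathbf K_i$ consists of ports below level $i$. Adding $B_L$ gives a model $\mathbf C_i$ for which level $i$ is not open. Every MAG used below has $X\leftrightarrow B_L$. We go through the circles in Lemma 5.

*The edges $F_i\circ\!\!-\!\!\circ F_i'$.* Either direction may be chosen in $\mathcal G_{\mathbf C_i}$.

*The edges $V\circ\!\!\to B_L$.* The arrowhead occurs in $\mathcal G_{\{B_L\}}$. The tail occurs in $\mathcal G_{\{V,B_L\}}$ if $V$ is a port, and in $\mathcal G_{\mathbf C_i}$ if $V$ is an outer vertex of level $i\ge1$. For $V\in\{F_0,F_0'\}$, use $\mathcal G_{\{B_L\}}$ with level 0 not open.

*The edges $V\circ\!\!\to W$ with $W\ne B_L$.* The tail occurs in $\mathcal G_{\{B_L\}}$. If $W\ne A_L$, the arrowhead occurs in $\mathcal G_{\{W,B_L\}}$.

For $W=A_L$, take $\mathcal G_{\mathbf C_L}$ with $F_L\to F_L'$, and let $\mathbf D$ contain every vertex except $A_L$. The only non-neighbor of $A_L$ is $F_L'$. Its only edge into another vertex is $F_L'\to B_L$, and $B_L$ is not a parent of $A_L$. So (L1) and (L2) hold. Lemma 2 makes every edge at $A_L$ bi-directed and keeps $X\leftrightarrow B_L$. ∎

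*Proof of Theorem 4.* Membership in $\mathsf P$ in (a) follows from Cor. 1. For hardness, we reduce from evaluating a monotone circuit with fan-in two and topologically ordered gates, which is $\mathsf P$-complete (Goldschlager, 1977).

Build a binary ladder with a dummy level 1, one level for each gate, and a top level $L$. Each gate lies below the gates it reads. Level $L$ represents all true inputs, and false inputs feed nothing.

- The two inputs of an AND gate $g$ feed $A_g$ and $B_g$ respectively.
- Each input of an OR gate $g$ feeds both $A_g$ and $B_g$.
- The output gate feeds $B_0$, and level $L$ feeds $A_0$.
- Level 1 feeds $B_0$, and every level $i\ge2$ feeds $A_1$.

The last item makes every $\mathbf K_i$ nonempty. No level feeds $B_1$, so the dummy clause never fires in the derivations below. By Lemma 5, the PAG can be written in logarithmic space. Let $H$ be this PAG with $X\leftrightarrow B_L$.

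For $i<L$, forward chaining from $\mathbf K_i$ never reaches $A_0$, so $\mathbf K_i$ is contained in a model. By induction over the gates, forward chaining from $\mathbf K_L$ reaches both ports of a gate exactly when that gate is true. As $A_0\in\mathbf K_L$, the set $\mathbf K_L$ is contained in a model exactly when the output is false.

If the output is true, no model contains $\{A_L,B_L\}$. Then $X\to A_L$ is identifiable, but $H$ still has a circle there. Every locally complete rule set must therefore apply to $H$.

If the output is false, Lemma 6 shows that no circle of $H$ is identifiable. No sound rule set applies to $H$.

This proves (a) and (b). By Lemma 5, every edge has an endpoint with an invariant arrowhead, so no MAG in these classes has an undirected edge. The reduction is thus valid with or without selection variables. ∎

*Proof of Corollary 2.* Here the MAGs have no undirected edges, and by App. C.1 every valid set is realized by such a MAG. If it realizes $\mathbf C$, the descendants of $X$ are exactly $\mathbf D(\mathbf C)$. One inclusion is the propagation argument of App. C.1, which now also covers $\mathbf C=\emptyset$. For the other, a directed path from $X$ is possibly directed in the PAG and avoids $\mathbf C$.

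For $Y\ne X$, let $\mathbf S$ be the set of forward neighbors $K$ with $Y\in\mathbf R(K)$. One backward search finds it. By (2), $Y$ is a non-descendant of $X$ in some MAG exactly when $\mathbf S\subseteq\mathbf N$ and $\mathbf S$ has a valid superset. Thm. 2 decides this in linear time.

In a binary ladder with $Y=F_L$, we have $\mathbf S=\mathbf K_L$. So in the reduction above, $X$ is an invariant ancestor of $F_L$ exactly when the output is true. This proves $\mathsf P$-hardness.

In $\mathcal P_{13}$, no model contains $\mathbf K_2$, so $X$ is an invariant ancestor of $F_2$. No directed edge leaves $X$, and its only nonadjacent neighbors are $A_0$ and $B_0$. As in Fact 4 of App. C.5, no uncovered possibly directed path starting with $X,B_0$ reaches $F_2$. The criterion therefore misses this relation. ∎
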